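# A Short Proof of the Optimality Conditions for the First Arrival Target Distribution Function

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When a controlled system is to be run only once, the chance of meeting a prescribed goal may matter more than the mean reward. A reservoir operator, for instance, may want to deliver a given amount of energy before the water level becomes critical. If the goal is not fixed in advance, one would like a single policy that is best for a whole interval of goals. Such a policy need not exist, so the basic questions are when it exists and how simple it can be.

References [1, 2] treated threshold probabilities in discounted Markov decision processes (MDPs). Yu, Lin, and Yan [3] studied the undiscounted return up to the first arrival at a target set. Their model has countably many states and actions, nonnegative exit rewards, and running rewards bounded away from zero. Their main result [3, Theorem 10] concerns the level sets $[0,+\infty)$ and $[0,l]$. It says that some policy is optimal on the whole level set exactly when every state has an action that is optimal at all of these levels, and that any choice of such actions gives a deterministic stationary optimal policy. Their proof removes randomization from the first decision rule of an optimal policy, repeatedly prefixes the resulting rule, and passes to a stationary policy. References [4–7] developed related threshold models by the standard route, which goes through an optimality equation and a characterization of its solutions.

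In this paper the main theorem of [3] is proved in full from one finite telescoping sum, which expresses the loss of a policy through the gaps of the actions it takes. Sufficiency holds because all terms of the sum vanish. Necessity is read off from its first term. The proof needs no optimality equation, uniqueness theorem, or limit of policies, and it quotes no result on MDPs.

The tools are classical. Telescoping a value function along the process underlies the Dubins–Savage theory of thrifty and equalizing strategies [8, 9], Mandl's discrepancy function [10], and the performance difference lemma [11]. Keeping track of the remaining level is standard [1, 2, 4]. Comparing a policy with itself delayed by one step is familiar from Blackwell's work [12] and also occurs in [3]. The contribution here is to show that these tools replace all of the preparatory theory used for the theorem.

Section 2 describes the model. Section 3 derives the telescoping identity and Section 4 deduces the main theorem, which completes the proof. The next two sections are supplements. Section 5 uses the same identity to recover the optimality equation and the sufficient condition of [3] for a single level, and shows by an example that the converse asserted there is false. Section 6 extends the main theorem to nonnegative running rewards, under the convention that a process which never reaches the target has infinite return.

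## 2. MODEL DESCRIPTION

Let $S$ be a countable *state space*, $S_0\subset S$ a nonempty *target set*, and $S_1=S-S_0$. Each state $i$ has a nonempty countable action set $A(i)$. An action $a\in A(i)$ earns the *running reward* $r(i,a)$ and leads to state $j$ with probability $q(j\mid i,a)$. A target state $i$ is absorbing, has a single action with running reward zero, and carries an *exit reward* $e(i)$. Except in Section 6, we assume

$$r_{\min}=\inf\{r(i,a): i\in S_1,\ a\in A(i)\}>0,\qquad e(i)\ge 0\quad (i\in S_0). \tag{1}$$

This is the model of [3], without its upper bound on the rewards.

A *policy* $\pi=(\pi_0,\pi_1,\dots)$ may be randomized and may depend on the entire history. In particular, $\pi_0(a\mid i)$ is the probability that the first action is $a$ when the initial state is $i$. The *deterministic stationary policy* $f^\infty$ always takes the action $f(i)$ in state $i$. Write $P_i^\pi$ and $E_i^\pi$ for probability and expectation under $\pi$ from the initial state $i$. Let $Y_n$ and $\Delta_n$ be the state and action at stage $n$, and put

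$$T=\inf\{n\ge0:Y_n\in S_0\},\qquad \varphi_n=\sum_{k=0}^{n-1}r(Y_k,\Delta_k).$$

The *total return* is $W=\varphi_T+e(Y_T)$ if $T<\infty$, and $W=+\infty$ otherwise. The *objective function* and the *value function* are

$$V_i(\pi,x)=P_i^\pi\{W>x\},\qquad V_i^*(x)=\sup_\pi V_i(\pi,x).$$

For a set $L$ of real levels, $\Pi^*(L)$ is the set of policies with $V_i(\pi,x)=V_i^*(x)$ for all $i\in S$ and $x\in L$. For every policy, the definitions give

$$V_i(\pi,x)=V_i^*(x)=\begin{cases}I(e(i)>x),& i\in S_0,\\ 1,& x<0,\end{cases} \tag{2}$$

where $I$ is the indicator function.

Define the *gap* of an action and the *optimal action set* by

$$d(i,a,x)=V_i^*(x)-\sum_{j\in S}q(j\mid i,a)V_j^*(x-r(i,a)), \tag{3}$$

$$A_i^*(x)=\{a\in A(i):d(i,a,x)=0\}.$$

These are the sets defined in [3, (44)]. Nothing is assumed about the sign of $d$. By (2),

$$d(i,a,x)=0\qquad\text{if } i\in S_0\text{ or }x<0. \tag{4}$$

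## 3. A BASIC IDENTITY FOR THE OBJECTIVE FUNCTIONS

If the goal is to exceed $x$, then the level that remains at stage $n$ is $x-\varphi_n$. We follow the value function along these levels.

**THEOREM 1.** *For every policy $\pi$, state $i$, real $x$, and positive integer $N>x/r_{\min}$,*

$$V_i^*(x)-V_i(\pi,x)=\sum_{n=0}^{N-1}E_i^\pi\, d(Y_n,\Delta_n,x-\varphi_n). \tag{5}$$

*Proof.* Put $M_n=V^*_{Y_n}(x-\varphi_n)$. Given the history through $(Y_n,\Delta_n)$, the state $Y_{n+1}$ has law $q(\cdot\mid Y_n,\Delta_n)$. Thus, by (3), the $n$th term of the sum is $E_i^\pi M_n-E_i^\pi M_{n+1}$, and the sum equals $V_i^*(x)-E_i^\pi M_N$.

It remains to see that $M_N=I(W>x)$. If $T\le N$, then $W=\varphi_N+e(Y_N)$, and this is the first case of (2). If $T>N$, then $W\ge\varphi_N\ge Nr_{\min}>x$, and both sides equal $1$ by the second case. ∎

## 4. THE OPTIMALITY CONDITIONS

The following is the main theorem of Yu, Lin, and Yan [3, Theorem 10].

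**THEOREM 2.** *Assume* (1), *and let $L=[0,+\infty)$ or $L=[0,l]$.*

I. *$\Pi^*(L)\ne\varnothing$ if and only if $\bigcap_{x\in L}A_i^*(x)\neq\varnothing$ for every $i\in S_1$.*

II. *If $f(i)\in\bigcap_{x\in L}A_i^*(x)$ for every $i\in S_1$, then $f^\infty\in\Pi^*(L)$.*

*Proof.* Note that a level below a point of $L$ either belongs to $L$ or is negative.

Let $f$ be as in II and let $x\in L$. Under $f^\infty$, every gap in (5) is zero, by the choice of $f$ or by (4). Hence $V_i(f^\infty,x)=V_i^*(x)$. This proves II and the "if" part of I.

Conversely, let $\pi\in\Pi^*(L)$, $i\in S_1$, and $x\in L$. Starting from $i$, one may take any $a\in A(i)$ and then run $\pi$ afresh from the next state. This cannot do better than $V_i^*(x)$, so

$$V_i^*(x)\ge\sum_{j}q(j\mid i,a)V_j(\pi,x-r(i,a))=\sum_jq(j\mid i,a)V_j^*(x-r(i,a)). \tag{6}$$

The equality holds by the optimality of $\pi$ on $L$ and by (2). In view of (4), all gaps at levels in $L\cup(-\infty,0)$ are therefore nonnegative.

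Now apply (5) to $\pi$. Its left side is zero and its terms are nonnegative, so the term $n=0$ vanishes:

$$\sum_{a\in A(i)}\pi_0(a\mid i)\,d(i,a,x)=0\qquad\text{for every }x\in L.$$

Since $A(i)$ is countable, some $a$ has $\pi_0(a\mid i)>0$. This action lies in $A_i^*(x)$ for every $x\in L$. ∎

Thus any actions that an optimal policy takes with positive probability at the first stage, one for each state, form a deterministic stationary optimal policy.

In [3], the existence of such a stationary policy is established first and is the input to the necessity proof. It is reached through a recursion for arbitrary policies, a finite dependence property, a derandomization theorem, and a concatenation theorem (Theorems 1–4, Corollaries 4.1 and 4.2, and Property 4 there). Sufficiency is a separate argument, which relies on the recursion for $f^\infty$ having only one solution. The standard dynamic programming route needs this last fact too, and it also uses the recursion for arbitrary policies and the optimality equation. Here (5) serves both directions, and the only other step is (6).

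## 5. THE VALUE FUNCTIONS AND ARBITRARY LEVEL SETS

The optimality equation [3, Theorem 8] was not needed above, but it follows quickly from (5). For $i\in S_1$, put $l_m(i)=\inf_a r(i,a)+e_{\min}$, where $e_{\min}=\inf_{j\in S_0}e(j)$. From the initial state $i$ we have $W\ge l_m(i)$, so $V_i^*(x)=1$ for $x<l_m(i)$.

**THEOREM 3.** *Assume* (1). *For $i\in S_1$ and real $x$,*

$$V_i^*(x)=\sup_{a\in A(i)}\sum_{j\in S}q(j\mid i,a)V_j^*(x-r(i,a)). \tag{7}$$

*Moreover, $V^*$ is the only family that equals $I(e(i)>x)$ for $i\in S_0$ and, for $i\in S_1$, equals $1$ when $x<l_m(i)$ and satisfies* (7) *when $x\ge l_m(i)$.*

*Proof.* Fix $a\in A(i)$ and $\varepsilon>0$. Take the action $a$ and then, from the next state $j$, use a policy that comes within $\varepsilon$ of $V_j^*(x-r(i,a))$. As in (6), this gives $d(i,a,x)\ge-\varepsilon$. Hence all gaps are nonnegative. Keeping only the first term of (5), we obtain

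$$V_i^*(x)-V_i(\pi,x)\ge\inf_a d(i,a,x)\ge0.$$

The left side has infimum zero over $\pi$. So $\inf_a d(i,a,x)=0$, which is (7).

Any family with the stated properties agrees with $V^*$ at negative levels. If it agrees below $kr_{\min}$, then the initial conditions and (7) make it agree below $(k+1)r_{\min}$. Uniqueness follows by induction. ∎

**THEOREM 4.** *Assume* (1), *and let $L$ be any set of real numbers. Then $\pi\in\Pi^*(L)$ if and only if*

$$P_i^\pi\{\Delta_n\in A^*_{Y_n}(x-\varphi_n)\}=1\qquad\text{for all } i\in S_1,\ x\in L,\ n\ge0. \tag{8}$$

*Proof.* All gaps are nonnegative by Theorem 3 and (4). So the sum in (5) is zero exactly when each of its gaps vanishes almost surely. Since $N$ may be arbitrarily large, this is (8). ∎

**COROLLARY 4.1.** *If $\Pi^*(L)\neq\varnothing$, then it contains a deterministic policy, possibly history dependent.*

*Proof.* Let $\pi\in\Pi^*(L)$. After each history, select one action to which $\pi$ gives positive probability. A finite history of positive probability under the new policy also has positive probability under $\pi$, so (8) is preserved. ∎

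Given $l$, call a path $(j_0,a_0,\dots,a_{n-1},j_n)$ with all states in $S_1$ *optimal toward $l$* if $a_k\in A^*_{j_k}(l-\varphi_k)$ for all $k<n$. Here $\varphi_k$ is computed along the path.

**COROLLARY 4.2.** *Suppose that $A^*_{j_n}(l-\varphi_n)\ne\varnothing$ for every path that is optimal toward $l$ and satisfies $l_m(j_0)+nr_{\min}\le l$. Then every policy that chooses from these sets after these paths belongs to $\Pi^*(\{l\})$. In particular, $\Pi^*(\{l\})\neq\varnothing$ when all action sets are finite.*

*Proof.* If a path in $S_1$ has $l_m(j_0)+nr_{\min}>l$, then $l-\varphi_n-r(j_n,a)<e_{\min}$ for every $a\in A(j_n)$. Since $W\ge e_{\min}$ from any state, the sum in (3) then equals $1$. Hence the nonnegative gap $d(j_n,a,l-\varphi_n)$ is zero for every $a$. Using this, the hypothesis, and (4), induction on $n$ gives (8) with $L=\{l\}$. For finite action sets the supremum in (7) is attained, so the hypothesis holds. ∎

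Corollary 4.2 gives the sufficiency assertion of [3, Theorem 11], with the number of stages defined as in [3, (25)]. That theorem also asserts that the condition is necessary. The following example shows that it is not, even if only paths of positive probability are considered.

**EXAMPLE 1.** Let $S=\{0,1,2,3\}$, $S_0=\{0\}$, $e(0)=0$, and $l=5/2$. The actions are as follows.

| State | Action | Running reward | Next state |
|---|---|---|---|
| 1 | $c$ | 1 | 0 |
| 2 | $k=1,2,\dots$ | 1 | 0 with probability $1/k$, otherwise 1 |
| 3 | $a$ | 1 | 2 |
| 3 | $b$ | 3 | 0 |

From states 1 and 2 the return never exceeds $l$. From state 3 the action $b$ exceeds it surely. So every policy that takes $b$ in state 3 belongs to $\Pi^*(\{l\})$.

On the other hand, $V_2^*(3/2)=\sup_k(1-1/k)=1$, so $a\in A_3^*(5/2)$. The path $(3,a,2)$ is therefore optimal toward $l$, and $l_m(3)+r_{\min}=2\le l$. But $d(2,k,3/2)=1/k$ for every $k$, so $A_2^*(3/2)=\varnothing$.

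Theorem 4 supplies a correct necessary and sufficient condition, and Corollary 4.1 retains the conclusion of [3] that randomization is unnecessary at a single level.

## 6. NONNEGATIVE RUNNING REWARDS

The case $r_{\min}=0$ is set aside in [3, footnote 4]. For the main theorem it requires only one passage to the limit. We keep the convention of [3, footnote 2] that a process which never reaches the target exceeds every level.

**THEOREM 5.** *Theorem 2 remains true if* (1) *is replaced by $r\ge0$ and $e\ge0$, with $W=+\infty$ on $\{T=\infty\}$.*

*Proof.* Equations (2) and (4) still hold, and the sum in (5) still telescopes to $V_i^*(x)-E_i^\pi M_N$ for every $N$. We claim that

$$V_i(\pi,x)\le E_i^\pi M_N\le V_i(\pi,x)+P_i^\pi\{N<T<\infty\}.$$

Given the history through $Y_N$, the rest of the process follows some policy from $Y_N$ and has total return $W-\varphi_N$. The conditional probability of $W>x$ is thus at most $M_N$, which proves the first inequality. The second holds because $M_N\le I(W>x)$ on $\{T\le N\}\cup\{T=\infty\}$, while $M_N\le1$ everywhere.

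Letting $N\to\infty$ gives (5) with an infinite sum. The proof of Theorem 2 now applies unchanged. ∎

The convention matters for part II. An action that stays in place with zero reward has gap zero at every level. If staying forever were assigned return zero, repeating this action would not in general be optimal.

## 7. SUMMARY

For countable MDPs with nonnegative exit rewards and running rewards bounded away from zero, the loss of a policy at a given level is a finite sum of expected gaps. This identity and a one-step comparison prove the theorem of Yu, Lin, and Yan on optimal policies for $[0,+\infty)$ and $[0,l]$. The identity also yields the optimality equation and a description of all optimal policies for an arbitrary level set. If nonarrival is assigned infinite return, the main theorem holds for all nonnegative rewards.
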